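# LAGRANGEAN DECOMPOSITION WITH POLYHEDRAL HULLS: AN ELEMENTARY PROOF OF THE DUALITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Given a feasible mixed-integer program with two constraint blocks whose convex hulls are polyhedra, the Lagrangean decomposition bound equals the optimum of the objective over the intersection of the hulls. We prove this theorem of Guignard and Kim without appeal to any duality, separation or minimax theorem. One maximization with a quadratic penalty produces a multiplier for which the optimal faces of the two subproblems are so close that they must meet. A scaling argument covers unbounded hulls, and the dual optimum is attained whenever it is finite.*

Keywords: Lagrangean decomposition; Lagrangean duality; integer programming; quadratic penalty; faces of polyhedra.

**Résumé.** — *Pour un programme mixte réalisable à deux blocs dont les enveloppes convexes sont des polyèdres, la borne de décomposition lagrangienne est égale à l'optimum sur l'intersection de ces enveloppes. Nous démontrons ce théorème de Guignard et Kim au moyen d'une pénalité quadratique, sans invoquer de théorème de dualité, de séparation ou de minimax.*

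Mots clés : décomposition lagrangienne; dualité; programmation en nombres entiers; pénalité quadratique.

## 1. INTRODUCTION

Given a mixed-integer program with two blocks of constraints, Lagrangean decomposition lets each block choose its own solution and puts a price on their disagreement. The main result of [Guignard and Kim (1987)], their theorem 5, identifies the best bound obtainable in this way. For a feasible problem whose blocks have polyhedral convex hulls, it is the optimum of the original objective over the intersection of those hulls.

The difficulty is to show that a good enough price exists. Guignard and Kim obtain it from the theorem of [Geoffrion (1974)], which rests on linear programming (LP) duality. The shortest derivation we know applies LP duality directly: if the hulls are $\{x \mid Gx\le g\}$ and $\{x \mid Hx\le h\}$, an optimal dual solution splits the objective as $\lambda G+\mu H$, and $\mu H$ is the price. [Dey, Meunier and Morán (2025)] argue similarly for conventional relaxation. These derivations are brief because the work is done in the quoted theorem, which is essentially equivalent to the one being proved (see section 3.3).

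A complete proof along those lines must therefore include one of LP duality. The usual route passes through the closedness of finitely generated cones, separation and Farkas' lemma. Other routes use inductive elimination of variables, a terminating algorithm [Dax (1997)], perturbation of the constraints [Forsgren and Wright (2014)], or a covering theorem [Bludov (2026)]. The proof given here replaces the whole chain by a single maximization over a compact set. It needs no induction, no discussion of bases or degeneracy, and no conversion between vertices and inequalities.

Its two ingredients are known separately. The first is the use of a quadratic penalty to produce multipliers, as in [McShane (1973)]. The closest work is [Korman, McCann and Seis (2013)], who approach LP duality in this way, with a passage to the limit in the penalty parameter. It is also known, within LP duality theory, that a finite parameter can give an exact dual solution [see Mangasarian and Meyer (1979) and Mangasarian and Wild (2007)]. The second ingredient is that, for two polytopes, sufficiently close convex hulls of vertex subsets must intersect. This is observation 4.6 of [Braun, Pokutta and Weismantel (2022)], who use it to recover a feasible point. Our contribution is to combine the two into an existence proof: applied to the optimal faces of the subproblems, the second makes the limit in the first unnecessary.

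Section 2 contains the entire proof. Section 3 applies the theorem to several blocks, to the recovery of primal solutions, and to conventional relaxation.

## 2. LAGRANGEAN DECOMPOSITION

We write $V(*)$ for the optimal value of a problem $(*)$, $\mathrm{Co}(S)$ for the convex hull of $S$, $ux$ for the scalar product and $|x|$ for the Euclidean norm. Optimal values are suprema or infima, and a maximization over the empty set has value $-\infty$. A *polyhedron* is the solution set of finitely many weak linear inequalities. A *face* of a convex set is the set of all maximizers of some linear function over it, provided there are any.

Consider the problem

$$(P)\qquad \operatorname{Max}\{fx \mid Ax\le b,\ Cx\le d,\ x\in X\},$$

where $X\subseteq R^n$ carries the integrality requirements. For a set $Y\supseteq X$, put

$$S=\{x\in X \mid Cx\le d\},\qquad T=\{y\in Y \mid Ay\le b\},\qquad K=\mathrm{Co}(S),\qquad M=\mathrm{Co}(T).$$

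Pricing the condition $y=x$ with a multiplier $u\in R^n$ gives the bound

$$L(u)=\sup\{(f-u)x+uy \mid x\in S,\ y\in T\}.$$

By linearity, $L(u)$ is unchanged if $S$ and $T$ are replaced by $K$ and $M$. The two problems to be compared are

$$(D)\qquad \operatorname*{Min}_u L(u)$$

and

$$(Q)\qquad \operatorname{Max}\{fx \mid x\in K\cap M\}.$$

If $S$ or $T$ is empty, both values are $-\infty$, so we assume that neither is.

Guignard and Kim treat $(Q)$ as an LP problem; that is, $K$ and $M$ are taken to be polyhedra. This holds for finite sets, and for mixed-integer sets defined by finitely many rational linear inequalities [Meyer (1974)]. An example below shows that the hypothesis cannot simply be dropped.

One inequality is immediate. For every $u$ and every $z\in K\cap M$,

$$fz=(f-u)z+uz\le L(u), \tag{2.1}$$

so $V(Q)\le V(D)$. Equality holds in (2.1) exactly when $z$ maximizes both $f-u$ over $K$ and $u$ over $M$. We therefore look for a multiplier whose two optimal faces meet. We begin with a standard fact.

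LEMMA 1: *A polyhedron has finitely many faces.*

*Proof.* — Group its points into finitely many classes according to which defining inequalities are tight. Suppose that $x$ maximizes a linear function $c$, and let $x'$ be in the same class. For small $\varepsilon>0$ the point $x+\varepsilon(x-x')$ is in the polyhedron, so $cx'\ge cx$ and $x'$ is also a maximizer. Every face is thus a union of classes. ■

The next lemma is the core of the proof.

LEMMA 2: *Let $K$ and $M$ be compact convex sets with finitely many faces and a common point. For every $f$ there are a vector $u$ and a point $z\in K\cap M$ such that $z$ maximizes $f-u$ over $K$ and $u$ over $M$.*

*Proof.* — The faces are compact and finite in number. Hence there is a $\delta>0$ such that a face of $K$ and a face of $M$ either meet or are at distance at least $\delta$.

Fix $t>2|f|\operatorname{diam}(K)/\delta^2$, and let $(x,y)$ maximize

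$$fx-\frac t2\,|x-y|^2$$

over $K\times M$. Comparison with a pair $(w,w)$, where $w\in K\cap M$, gives

$$\frac t2\,|x-y|^2\le f(x-w)\le |f|\operatorname{diam}(K),$$

so $|x-y|<\delta$.

Put $u=t(x-y)$. The gradient of the maximized function at $(x,y)$ is $(f-u,\,u)$. Its derivative along any segment from $(x,y)$ into $K\times M$ is nonpositive, so

$$(f-u)(x'-x)\le 0\quad\text{for all } x'\in K,\qquad u(y'-y)\le 0\quad\text{for all } y'\in M.$$

Thus $x$ lies in the face of $K$ maximizing $f-u$, and $y$ lies in the face of $M$ maximizing $u$. These faces are at distance less than $\delta$, so they have a common point $z$. ■

For a feasible problem with bounded polyhedral hulls the proof is now complete, since lemma 2 gives equality in (2.1). When $S$ and $T$ are finite, as in 0-1 programming, even lemma 1 is unnecessary, because each face is the convex hull of a subset of $S$ or of $T$.

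The general statement follows by the usual device of homogenization.

THEOREM 3 [*Guignard and Kim* (1987)]: *Let $K$ and $M$ be nonempty polyhedra. Suppose that $(Q)$ is feasible, as it is whenever $(P)$ is, or that $V(D)<+\infty$. Then $V(D)=V(Q)$. If this value is finite, $(D)$ has an optimal solution.*

*Proof.* — By (2.1), it is enough to find, for each real number $\alpha\ge V(Q)$, a multiplier $u$ with $L(u)\le\alpha$.

Write $K=\{x \mid Gx\le g\}$ and $M=\{x \mid Hx\le h\}$. With $B=[-1,1]^n\times[0,1]$, put

$$K'=\{(x,s)\in B \mid Gx\le sg\},\qquad M'=\{(x,s)\in B \mid Hx\le sh\}.$$

These are bounded polyhedra containing the origin.

We claim that $fx-\alpha s\le0$ on $K'\cap M'$. If $s>0$, this holds because $x/s\in K\cap M$. If $s=0$, adding a positive multiple of $x$ maps each of $K$ and $M$ into itself. Were $fx>0$, we would have $L(u)=+\infty$ for every $u$. By hypothesis $(Q)$ would then be feasible, and hence unbounded in the direction $x$, contrary to $V(Q)\le\alpha$.

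By lemma 1, we may apply lemma 2 to $K'$, $M'$ and the objective $(f,-\alpha)$. It gives a multiplier $(u,\tau)$ whose two subproblems have a common maximizer. By the claim, their optimal values add up to at most zero:

$$(f-u)x-(\alpha+\tau)s+uy+\tau r\le0\qquad\text{for all }(x,s)\in K',\ (y,r)\in M'. \tag{2.2}$$

Now take any $x\in K$ and $y\in M$. For small $\varepsilon>0$ we have $(\varepsilon x,\varepsilon)\in K'$ and $(\varepsilon y,\varepsilon)\in M'$. Substitute these points in (2.2) and divide by $\varepsilon$. The terms in $\tau$ cancel, leaving $(f-u)x+uy\le\alpha$. Therefore $L(u)\le\alpha$. ■

Neither hypothesis of the theorem can be omitted.

(1) Let $K=R\times\{0\}$, $M=R\times\{1\}$ and $f=(1,0)$. Both sets are polyhedra, but $V(Q)=-\infty$ and $V(D)=+\infty$.

(2) The following adapts example 1.1 of [Dey, Meunier and Morán (2025)]. Let $S$ and $T$ consist of the nonnegative integer points of the plane with $x_2\le\sqrt2\,x_1$ and $x_2\ge\sqrt2\,x_1$ respectively, and let $f=(1,0)$. The origin is the only integer point on the dividing line, so $K\cap M=\{0\}$ and $V(Q)=0$. The points $x=(k,\lfloor\sqrt2\,k\rfloor)$ and $y=x+(0,1)$ give $L(u)\ge k+u_2$ for every positive integer $k$. Thus $V(D)=+\infty$ although the problem is feasible.

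## 3. APPLICATIONS

The following consequences are not needed for the proof above. They show that it also yields the other forms in which the theorem is used.

### 3.1. Several constraint blocks

Let the hulls $K_0,K_1,\dots,K_p$ be polyhedra with a common point. Apply theorem 3 in $R^{np}$ to the objective $(f,0,\dots,0)$ and the polyhedra

$$\{(x,\dots,x) \mid x\in K_0\}\qquad\text{and}\qquad K_1\times\dots\times K_p.$$

The result is

$$\inf_{u^1,\dots,u^p}\Big[\sup_{x\in K_0}\Big(f-\sum_{i=1}^p u^i\Big)x+\sum_{i=1}^p\sup_{y\in K_i}u^iy\Big]=\sup\Big\{fx \Bigm| x\in\bigcap_{i=0}^pK_i\Big\},$$

and the infimum is attained if it is finite.

### 3.2. Recovery of primal solutions

Under the hypotheses of theorem 3, let $u$ be optimal for $(D)$ and $z$ optimal for $(Q)$. Equality holds in (2.1), so $z$ maximizes $f-u$ over $K$ and $u$ over $M$. If $z$ is written as a convex combination of points of $S$ with positive weights, each of those points must maximize $f-u$. The same is true of $T$ and $u$.

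Hence $z$ is a convex combination of optimal solutions of either subproblem. This is the representation in theorem 7 of [Guignard and Kim (1987)].

### 3.3. Conventional Lagrangean relaxation

Let $K$ be a polyhedron containing a solution of $Ax\le b$. Apply theorem 3 to the objective $(f,0)$ and the polyhedra

$$\{(x,Ax) \mid x\in K\}\qquad\text{and}\qquad R^n\times\{w \mid w\le b\}.$$

For a multiplier $(u,v)$, the second subproblem has a finite value exactly when $u=0$ and $v\ge0$, and that value is $vb$. Therefore

$$\inf_{v\ge0}\ \sup_{x\in K}\,[fx+v(b-Ax)]=\sup\{fx \mid Ax\le b,\ x\in K\},$$

and the infimum is attained if it is finite.

This is Geoffrion's theorem, and the case $K=R^n$ is the duality theorem for a feasible linear program. The two results on which the original proof depends are thus consequences of the present one.

## 4. CONCLUSION

For bounded polyhedral hulls with a common point, the decomposition theorem comes down to two observations. Penalizing the distance between the copies yields a multiplier whose optimal faces are close, and faces that are close enough must meet. Scaling extends this to unbounded polyhedra.

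The multiplier $u=t(x-y)$ is explicit, but the penalty parameter depends on the least distance between disjoint faces, which may be very small. We therefore make no claim that this is an efficient way to solve $(D)$.

## REFERENCES

M. V. Bludov, *Linear Duality and Its Nonlinear Extension via Topological Covering Theorems*, arXiv:2611.24179, 2026.

G. Braun, S. Pokutta and R. Weismantel, *Alternating Linear Minimization: Revisiting von Neumann's Alternating Projections*, arXiv:2212.02933, 2022.

A. Dax, *An Elementary Proof of Farkas' Lemma*, SIAM Review, Vol. 39, 1997, pp. 503-507.

S. S. Dey, F. Meunier and D. A. Morán R., *Geoffrion's Theorem Beyond Finiteness and Rationality*, arXiv:2510.10966, 2025.

A. Forsgren and M. H. Wright, *An Elementary Proof of Linear Programming Optimality Conditions Without Using Farkas' Lemma*, arXiv:1407.1240, 2014.

A. M. Geoffrion, *Lagrangean Relaxation for Integer Programming*, Mathematical Programming Study, Vol. 2, 1974, pp. 82-114.

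M. Guignard and S. Kim, *Lagrangean Decomposition for Integer Programming: Theory and Applications*, RAIRO Recherche opérationnelle, Vol. 21, No. 4, 1987, pp. 307-323.

J. Korman, R. J. McCann and C. Seis, *A Penalization Approach to Linear Programming Duality with Application to Capacity Constrained Transport*, arXiv:1309.3022, 2013.

O. L. Mangasarian and R. R. Meyer, *Nonlinear Perturbation of Linear Programs*, SIAM Journal on Control and Optimization, Vol. 17, 1979, pp. 745-752.

O. L. Mangasarian and E. W. Wild, *Exactness Conditions for a Convex Differentiable Exterior Penalty for Linear Programming*, Data Mining Institute Report 07-01, University of Wisconsin, 2007.

E. J. McShane, *The Lagrange Multiplier Rule*, American Mathematical Monthly, Vol. 80, 1973, pp. 922-925.

R. R. Meyer, *On the Existence of Optimal Solutions to Integer and Mixed-Integer Programming Problems*, Mathematical Programming, Vol. 7, 1974, pp. 223-235.
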